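# The Exact Coverage Threshold of Truthful Polynomial-Time Routing for Vehicular Crowdsensing in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicular crowdsensing platform spends a fixed budget to move vehicles onto routes that improve coverage, but only the drivers know what those routes cost them. We determine how much of the full-information optimum an efficient truthful platform can guarantee. Each vehicle has an explicit list of candidate routes with arbitrary private costs, and the market is large, meaning that any single route contributes little compared with the optimum. The threshold is

$$\beta=1-e^{-(1-1/e)}\approx0.4685 .$$

We give a polynomial-time mechanism that attains $\beta-\varepsilon$ of the optimal coverage gain in expectation. It is truthful in expectation, never exceeds the budget, and always covers the reported cost of a recruited vehicle. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time truthful mechanism attains $\beta+\varepsilon$, even if the budget and participation constraints hold only in expectation and only the cost per meter is private. With the budget in expectation, ratios approaching $1-1/e$ are attainable if costs are public or running time is unrestricted. Requiring truthfulness and efficiency together therefore costs strictly more than requiring either.

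## I. Introduction

Cars that carry sensors can monitor a city cheaply, but they observe only the roads they use. A platform that wants data from other roads has to pay for detours. Its basic question is how much coverage a given budget can buy.

Jaimes and Dina [1], building on [2], treat payment and routing in two stages. A reward-sharing game sets how far each vehicle deviates. A greedy router then picks one route of about that deviation per vehicle, so as to increase a facility-location coverage gain. The router attains half of the best gain among its candidates, and the result is an approximate equilibrium when the deviations can be realized closely enough.

This leaves the basic question open for two reasons. First, costs and detour limits are assumed to be reported honestly, and [1] names their elicitation as future work. Second, the factor one half compares the router only with other routes of the prescribed lengths. Against the best routes that the budget could pay for, the ratio can tend to zero (Section VIII).

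Two obstacles to a full answer are known. Maximum coverage cannot be approximated beyond $\alpha=1-1/e$ in polynomial time unless $\mathrm P=\mathrm{NP}$ [3]. A truthful buyer with a budget cannot guarantee more than $\alpha$ either, even for additive values in a large market [4]. We determine how the two obstacles combine when vehicles have a choice of routes. The answer, $\beta=1-e^{-\alpha}$, lies strictly between $\alpha^2\approx0.400$ and $\alpha\approx0.632$. The contributions are as follows.

- **A truthful routing mechanism.** For explicitly listed routes with arbitrary private costs, we obtain expected gain at least $(\beta-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-36})\bar v$ in polynomial time, where $\bar v$ is the largest gain of one route. The mechanism is exactly truthful in expectation, and the budget and participation constraints hold in every outcome. It needs no prior on costs and no realizability assumption (Theorem 1).
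- **A matching limit.** Unless $\mathrm{NP}=\mathrm{RP}$, the constant $\beta$ cannot be improved, however small $\bar v/\mathrm{OPT}$ is. This holds for the distance-proportional costs and squared-distance gain of [1], with candidate lists on a planar network (Theorem 2).
- **A separation.** With the budget imposed in expectation, dropping either private costs or the time limit allows ratio $\alpha-\varepsilon$ in large markets (Proposition 1). Neither obstacle alone explains the threshold.

Most of the work is in Theorem 1. Its key step is a concave quadratic program in which each vehicle's probability of being recruited is spread over ordered slots. Shifting all slots by one position turns optimality into a telescoping inequality that relates payments to coverage with the constant $\beta$.

## II. Related Work

*Incentives for rerouting.* The mechanisms of [1], [2] use the proportional reward game of Yang et al. [5]. They analyze equilibria for known costs and do not compare coverage with the budgeted optimum. We take the coverage gain and the one-route-per-vehicle constraint from [1], and replace the payment rule.

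*Budget-feasible mechanisms.* In Singer's model [6], each seller has one item. Constant ratios are known for coverage [7], and Han and Lu [8] obtain $1/3.796$ for monotone submodular values. For large markets, Anari et al. [4] prove that $\alpha$ is optimal for additive values, and Jalaly and Tardos [9] obtain about $1/2.58$ for submodular values in polynomial time. Balkanski and Hartline [10] obtain $\alpha^2$ against a Bayesian benchmark. In our setting, these results concern fixed trips.

*Sellers with several options.* Goel et al. [11] match workers, each with one private cost, to tasks. The closest work is that of Neogi et al. [12], who introduce budget-feasible mechanisms with multidimensional costs. They rule out a constant ratio to the optimum when one seller can dominate. They obtain constant ratios after discounting a single seller's contribution, but do not determine the best constant. Anagnostides et al. [13] study payment rules without cost reports and obtain logarithmic equilibrium guarantees for combinatorial actions.

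*Truthfulness and computation.* Gaps between efficient algorithms and efficient truthful mechanisms are known for welfare maximization with private valuations [14], [15]. Here the objective is public, and we locate the gap exactly. Our construction borrows several ideas:

- Vickrey–Clarke–Groves (VCG) payments on a convex relaxation [16], [17];
- time-indexed and auxiliary objectives [18], [19];
- the price schedule, leave-one-out calibration and hard cost distribution of [4];
- consensus estimates [20] and contention resolution [21].

## III. System Model

### A. Vehicles, Routes, and Coverage

Vehicle $i\in\{1,\dots,M\}$ has a public, explicitly listed pool $\mathcal Q_i$ of routes, such as the via-routes of [1]. Routes in different pools are treated as distinct. An *assignment* $\mathbf r$ recruits some vehicles and gives each one route from its pool. Its *coverage gain* is

$$F(\mathbf r)=\sum_{c\in\mathcal C}a_c\max_{r\in\mathbf r}\omega_c(r),\qquad F(\emptyset)=0,$$

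where $\mathcal C$ is a set of cells and $a_c,\omega_c(r)$ are nonnegative rationals. In [1], $a_c$ is the cell's area, and $\omega_c(r)$ is the amount by which $r$ reduces the capped squared distance from the cell's center to a set of fixed routes. We take the fixed routes to be public. Let $\bar v=\max_rF(\{r\})>0$.

For each cell, list its distinct positive values $\omega^{(1)}<\omega^{(2)}<\cdots$ and put $\omega^{(0)}=0$. For each $l\ge1$, create a *layer* of weight $a_c(\omega^{(l)}-\omega^{(l-1)})$, covered by the routes with $\omega_c(r)\ge\omega^{(l)}$. Then $F$ is the total weight of the covered layers. We write $v_g$ for the weight of layer $g$, and $g\in r$ if $r$ covers it.

### B. Participation, Information, and Payments

Vehicle $i$ has a private cost $C_i(r)\in[0,\infty]$, rational when finite, for each $r\in\mathcal Q_i$. An unrecruited vehicle has no cost. In the model of [1], $C_i(r)$ is a cost per meter times the deviation of $r$, and is infinite beyond the detour limit. A default route can be included at cost zero. For a budget $R>0$, let $\mathrm{OPT}$ be the largest gain of an assignment with total cost at most $R$.

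A mechanism maps reported costs to a random assignment and payments. Assignments are binding, and utility is payment minus cost. The mechanism is

- *truthful in expectation* if honest reporting maximizes each vehicle's expected utility, whatever the others report;
- *individually rational* if honest vehicles have nonnegative utility;
- *budget feasible* if the payments total at most $R$.

The last two properties can hold *ex post* or *in expectation*. Polynomial time means expected polynomial time. Our mechanism uses this allowance only to sample rational probabilities exactly.

## IV. Stage 1: Route Probabilities from a Concave Program

Stage 1 computes route probabilities and expected payments for a given *rate* $\gamma>0$, which converts coverage into money. Stage 2 will choose the rate and draw the routes. In both stages $C$ denotes the reports, $\mathrm{OPT}$ is computed from them, and money is scaled so that $R=1$.

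### A. Parameters

Fix an even integer $T\ge1000$, and set

$$\varepsilon=1/T,\qquad \eta=\varepsilon^2,\qquad \lambda_k=(1+\varepsilon)^{k-T}\quad(0\le k\le T).$$

Then $e^{k\varepsilon-1}\le\lambda_k\le e^{\varepsilon}e^{k\varepsilon-1}$.

For $t>0$, let $q_t(u)=\mu_tu-\nu_tu^2/2$, where

$$\mu_t=\frac{2(1-e^{-t})}{t}-e^{-t},\qquad \nu_t=\frac{2\big(1-(1+t)e^{-t}\big)}{t^2}.$$

This quadratic agrees with $1-e^{-u}$ at $0$ and is tangent to it at $t$. The Hermite remainder formula gives, for each $u\ge0$ and some $\xi$,

$$1-e^{-u}-q_t(u)=\tfrac16e^{-\xi}u(u-t)^2\ge0. \tag{1}$$

We need the values

$$\mu_\alpha=0.9509\ldots,\quad \nu_\alpha=0.6636\ldots,\quad \mu_{8/5}=0.7957\ldots,\quad \nu_{8/5}=0.3711\ldots$$

Choose rationals $\mu\in[\mu_\alpha-\varepsilon,\mu_\alpha]$ and $\nu\in[\nu_\alpha,\nu_\alpha+\varepsilon]$, and let $q(u)=\mu u-\nu u^2/2$. Since $q_\alpha(\alpha)=\beta$ and $\alpha-\varepsilon\le1-\lambda_0\le\alpha$,

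$$q(u)\le1-e^{-u}\ \ (u\ge0),\qquad 0<q'<1\text{ on }[0,1],\qquad q(1-\lambda_0)\ge\beta-3\varepsilon. \tag{2}$$

### B. The Program

Each vehicle has $T$ slots of probability $\varepsilon$. The variable $x^k_{ir}$ is the probability given to route $r$ in slot $k$. The variable $z^k_{ig}$ is the part of the slot's probability that is credited to layer $g$. The constraints are

$$x^k_{ir}\ge0,\qquad \sum_{r\in\mathcal Q_i}x^k_{ir}\le\varepsilon,\qquad 0\le z^k_{ig}\le\sum_{r\in\mathcal Q_i:\,g\in r}x^k_{ir},$$

with $x^k_{ir}=0$ if $C_i(r)=\infty$. Write

$$X_{ir}=\sum_kx^k_{ir},\qquad |X_i|=\sum_rX_{ir},\qquad y^k_{ig}=\sum_{l\le k}z^l_{ig},\qquad Y^k_g=\sum_iy^k_{ig},$$

with $Y_g^0=0$. For an array $f^k_g$, let $\langle f\rangle=\sum_gv_g\sum_{k=1}^T\varepsilon\lambda_{k-1}f^k_g$. Define one linear and two positive semidefinite quadratic forms in $z$:

$$A=\big\langle q'(1-\lambda_k)Y^k_g\big\rangle,\qquad K=\nu\big\langle\lambda_k(Y^k_g)^2\big\rangle,\qquad N=\nu\Big\langle\lambda_k\sum_i(y^k_{ig})^2\Big\rangle .$$

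The program is

$$W_\gamma(C)=\max_{x,z}\Big\{\Psi_\gamma(z)-\sum_iC_i\cdot X_i\Big\},\qquad \Psi_\gamma=\gamma\Big(A-\frac K2\Big)-\frac\eta2\big(\gamma N+\gamma^2A^2\big). \tag{3}$$

Probability in an early slot enters more of the sums $Y_g^k$, so the slots act as a decreasing schedule of prices. The terms multiplied by $\eta$ stabilize the solution. Program (3) maximizes a rational concave quadratic over a polytope, so it can be solved exactly in polynomial time [22]. We fix a deterministic solver.

Let $C_{-i}$ be $C$ with all costs of vehicle $i$ made infinite. At the optimum of (3), define

$$\Delta_i=W_\gamma(C)-W_\gamma(C_{-i}),\qquad B=A-K+N/2 .$$

The VCG payment to vehicle $i$ is $C_i\cdot X_i+\Delta_i$. Let $V$ be the expected gain when each vehicle independently takes route $r$ with probability $X_{ir}$. Then

$$V\ge\sum_gv_g\Big(1-\prod_i(1-y^T_{ig})\Big). \tag{4}$$

**Lemma 1.** *At the optimum of (3):*

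*(a) $N\le K$, $K+\eta N\le A$, $\gamma A\le1/\eta$, and $0\le B\le A\le2V$.*

*(b) $0\le\Delta_i\le\gamma\bar v|X_i|$, and $C_i(r)\le\gamma\bar v$ whenever $X_{ir}>0$.*

*(c) $\sum_i(C_i\cdot X_i+\Delta_i)\le\gamma B$.*

*Proof.* (a) Nonnegativity of $z$ gives $N\le K$. Scaling $(x,z)$ down preserves feasibility and does not raise the cost, so first-order optimality gives $K+\eta N+\eta\gamma A^2\le A$. This proves every claim except $A\le2V$.

Since $q'(1-\lambda_k)\le\mu$, the $(g,k)$ term of $A-K/2$ is at most
$$\varepsilon v_g\frac{\lambda_{k-1}}{\lambda_k}\,q(\lambda_kY^k_g)\le\varepsilon v_g\big(1-e^{-Y^T_g}\big).$$
Summing and using (4) gives $A/2\le A-K/2\le V$.

(b) The forms $K$, $N$ and $A^2$ are nondecreasing on nonnegative vectors. Hence, for $0\le z'\le z$,

$$\Psi_\gamma(z)-\Psi_\gamma(z')\le\gamma A(z-z')\le\gamma\sum_{g,i,k}v_g(z-z')^k_{ig}. \tag{5}$$

Let $z^{-i}$ be $z$ with the entries of vehicle $i$ set to zero. Deleting that vehicle gives a feasible point for $C_{-i}$, so

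$$C_i\cdot X_i+\Delta_i\le\Psi_\gamma(z)-\Psi_\gamma(z^{-i})\le\gamma\bar v|X_i|. \tag{6}$$

Also $\Delta_i\ge0$, because $C_{-i}$ has a smaller feasible set.

Now delete only route $r$, and replace $z^k_{ig}$ by $\max\{0,z^k_{ig}-x^k_{ir}\}$ for $g\in r$. This saves $C_i(r)X_{ir}$ and, by (5), loses at most $\gamma\bar vX_{ir}$. Optimality gives the bound on $C_i(r)$.

(c) Dropping the $\eta$ terms can only increase the middle expression in (6). Moreover,
$$\sum_i\big[A(z)-A(z^{-i})\big]=A,\qquad \sum_i\big[K(z)-K(z^{-i})\big]=2K-N.$$
Summing (6) over $i$ gives the claim. ∎

### C. From Payments to Coverage

The term $N/2$ in $B$ is an extra payment to vehicles that supply a large share of some layer. For the same layers, independent drawing covers more than the usual estimate $1-e^{-Y}$. The next lemma shows that this extra coverage offsets the extra payment.

**Lemma 2.** $\displaystyle\sum_gv_g\,q(Y^T_g)+N/2\le V.$

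*Proof.* Fix a layer and drop its index. Put $y_i=y_i^T$, $Y=Y^T$ and

$$E=\frac\nu2\sum_k\varepsilon\lambda_{k-1}\lambda_k\sum_i(y^k_i)^2 .$$

By (4), it suffices to prove $q(Y)+E\le1-\prod_i(1-y_i)$.

We have $\int_0^1e^{2t-2}dt<0.433$ and $\int_0^1te^{2t-2}dt<0.284$. The corresponding right Riemann sums exceed these integrals by at most $\varepsilon$. The upper bound on $\lambda_k$ therefore gives

$$\sum_k\varepsilon\lambda_{k-1}\lambda_k\le0.45,\qquad \sum_k\varepsilon\lambda_{k-1}\lambda_k\,k\varepsilon\le0.3 .$$

Using $\nu\le2/3$ and $y^k_i\le\min\{y_i,k\varepsilon\}$, we obtain $E\le0.15\sum_iy_i^2$ and $E\le Y/10$. Since $1-y\le e^{-y-y^2/2}$ on $[0,1]$,

$$\prod_i(1-y_i)\le e^{-Y-10E/3}.$$

It remains to show that $1-e^{-Y-10E/3}-E\ge q(Y)$ for $0\le E\le Y/10$. The left side is concave in $E$, so we check the endpoints. At $E=0$ the claim is in (2). At $E=Y/10$, inequality (1) gives

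$$1-e^{-4Y/3}-\frac Y{10}\ \ge\ q_{8/5}(4Y/3)-\frac Y{10}\ \ge\ 0.96Y-0.33Y^2\ \ge\ q(Y).\qquad∎$$

**Lemma 3.** *At the optimum of (3),*

$$V\ge\big(\beta-3\varepsilon-\eta(1+\gamma A)\big)\mathrm{OPT}-\Big(\frac1\gamma-B\Big).$$

*Proof.* Take an assignment that attains $\mathrm{OPT}$, and attribute each layer it covers to one covering vehicle. Let $o_{ig}$ indicate this attribution, and let $o_g=\sum_io_{ig}\in\{0,1\}$. Then $\sum_gv_go_g=\mathrm{OPT}$.

Modify the optimum of (3) by moving every slot one position later and discarding the last. Fill the first slot with the chosen assignment at probability $\varepsilon$, with credits $\varepsilon o_{ig}$. The new point is feasible. Its cost is higher by at most $\varepsilon$, and $y^k_{ig}$ changes by $\varepsilon o_{ig}-z^k_{ig}$.

Viewed as a function of $y$, $\Psi_\gamma$ has partial derivatives $\gamma\varepsilon v_g(\pi^k_g-\zeta^k_{ig})$, where

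$$\pi^k_g=\lambda_{k-1}q'(U^k_g),\qquad U^k_g=1-\lambda_k+\lambda_kY^k_g,\qquad 0\le\zeta^k_{ig}\le\eta(1+\gamma A).$$

First-order optimality in the direction of the new point thus gives

$$\sum_gv_g\sum_k\pi^k_g\big(\varepsilon o_g-Y^k_g+Y^{k-1}_g\big)\le\frac1\gamma+\eta(1+\gamma A)\mathrm{OPT}. \tag{7}$$

We claim that every layer, with its index dropped, satisfies

$$\sum_k\pi^k\big(Y^k-Y^{k-1}+\varepsilon Y^k-\varepsilon o\big)\le q(Y^T)-o\,q(1-\lambda_0). \tag{8}$$

If $o=1$, the identity $\lambda_k=(1+\varepsilon)\lambda_{k-1}$ shows that the $k$th term is $q'(U^k)(U^k-U^{k-1})$. By concavity, this is at most $q(U^k)-q(U^{k-1})$. The sum telescopes from $U^0=1-\lambda_0$ to $U^T=Y^T$.

If $o=0$, put $Z^k=\lambda_kY^k$. The $k$th term is $q'(U^k)(Z^k-Z^{k-1})$. Since $U^k\ge Z^k\ge Z^{k-1}$, this is at most $q(Z^k)-q(Z^{k-1})$. The sum telescopes to $q(Y^T)$, which proves (8).

Finally, $A-K=\sum_gv_g\sum_k\varepsilon\pi^k_gY^k_g$. Sum (8) with weights $v_g$, add (7), and add $N/2$ to both sides:

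$$B\le\sum_gv_gq(Y^T_g)+\frac N2-q(1-\lambda_0)\mathrm{OPT}+\frac1\gamma+\eta(1+\gamma A)\mathrm{OPT}.$$

Lemma 2 and (2) complete the proof. ∎

By Lemmas 1(c) and 3, a rate with $\gamma B$ just below $1$ and $\eta\gamma A$ small respects the budget and gives nearly $\beta\,\mathrm{OPT}$. Such a rate depends on the reports, so it must be chosen in a way that no recruited vehicle can influence.

## V. Stage 2: Budget-Feasible Route Selection

### A. Stability of Spending

Set $\delta=\varepsilon^{10}$, $\sigma=\varepsilon^{15}$ and $\kappa=\varepsilon^{36}$. Let $L$ be the least nonnegative integer with $(1+\delta)^L\ge M$. The candidate rates are

$$\gamma_j=\frac\kappa{\bar v}(1+\delta)^{j-L},\qquad 0\le j\le L .$$

Define the spending bound $S=\gamma(B+\varepsilon A)$, and let $S_j(C)$ be its value at the optimum of (3) with rate $\gamma_j$. By Lemma 1(a), at an optimum,

$$\varepsilon\gamma A\le S\le(1+\varepsilon)\gamma A. \tag{9}$$

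Since $A\le M\bar v$, we have $S_0(C)\le2\kappa$.

**Lemma 4.** *For all reports $C$:*

*(a) $|S_j(C)-S_j(C_{-i})|\le\sigma$ for all $i$ and $j$.*

*(b) $|S_{j+1}(C)-S_j(C)|\le\varepsilon$ for $j<L$.*

*(c) At most $4\varepsilon^{-12}$ indices $j<L$ have $S_j(C)\in[1/2,1]$.*

*Proof.* Let $(x,z)$ be optimal at rate $\gamma$. Suppose a feasible $(x',z')$ has objective value within $D$ of the optimum and satisfies $\gamma K(z'),\gamma N(z')\le1/\eta$. Put $d=z'-z$. Expanding the quadratic objective and using first-order optimality gives

$$\gamma K(d)+\eta\gamma N(d)+\eta\gamma^2A(d)^2\le2D .$$

The square roots of $K$ and $N$ are seminorms. Hence the values of $\gamma A$, $\gamma K$ and $\gamma N$ at the two points differ by at most $\sqrt{2D/\eta}$, $2\sqrt{2D/\eta}$ and $2\sqrt{2D}/\eta$, respectively. With both points evaluated at rate $\gamma$,

$$|S(z)-S(z')|\le8\sqrt D/\eta. \tag{10}$$

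(a) Apply (10) to the optimum for $C_{-i}$. Here $D=\Delta_i\le\kappa$, and $8\sqrt\kappa/\eta=8\varepsilon^{16}\le\sigma$.

(b) Let $\gamma=\gamma_j$ and $\gamma'=(1+\delta)\gamma$. The optima at both rates satisfy $K+\eta N\le A$ and $\gamma A\le1/\eta$. At either point, therefore,

$$\delta\gamma A\Big(\frac12-\frac32\eta\gamma A\Big)\le\Psi_{\gamma'}-\Psi_\gamma\le\delta\gamma A, \tag{11}$$

so $|\Psi_{\gamma'}-\Psi_\gamma|\le\delta/\eta$. Thus (10) applies to the optimum at $\gamma'$ with $D=2\delta/\eta$. Changing the rate in the definition of $S$ adds at most $2\delta/\eta$. The total change is at most $12\varepsilon^2+2\varepsilon^8\le\varepsilon$.

(c) Dividing $(x,z)$ by $1+\delta$ while passing from $\gamma$ to $\gamma'$ preserves $\gamma A$. It does not increase $\gamma K$, $\gamma N$ or the cost. Hence $W_{\gamma_j}(C)$ is nondecreasing in $j$. It lies in $[0,1/(2\eta)]$, because zero is feasible and $\Psi_\gamma\le\gamma A-\eta(\gamma A)^2/2$.

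If $S_j\in[1/2,1]$, then (9) gives $1/3\le\gamma_jA\le1/\varepsilon$. By (11), $W_{\gamma_{j+1}}-W_{\gamma_j}\ge\delta/8$. This can happen at most $4/(\eta\delta)=4\varepsilon^{-12}$ times. ∎

### B. Choosing the Rate

Draw a threshold $\tau$ uniformly from

$$\{\,1-3\varepsilon+4\sigma l:\ l=0,1,\dots,\varepsilon^{-14}/4-1\,\}\subset[1-3\varepsilon,\,1-2\varepsilon].$$

Let $j(t,C)$ be the first index with $S_j(C)\ge t$, or $L$ if there is none. The mechanism uses the index $j^*=j(\tau,C)$. Vehicle $i$ is *admitted* if

$$j(\tau-\sigma,C_{-i})=j(\tau+\sigma,C_{-i}).$$

Admission does not depend on the vehicle's own report.

**Lemma 5.** *(a) An admitted vehicle cannot change $j^*$ by changing its report.*

*(b) $S_{j^*}(C)\le1-\varepsilon$, and either $S_{j^*}(C)\ge1-3\varepsilon$ or $j^*=L$.*

*(c) With probability at least $1-\varepsilon$, all vehicles are admitted.*

*Proof.* (a) For every report of vehicle $i$, Lemma 4(a) gives
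$$j(\tau-\sigma,C_{-i})\le j(\tau,C)\le j(\tau+\sigma,C_{-i}).$$

(b) If $j^*=0$, then $S_{j^*}\le2\kappa$. Otherwise $S_{j^*-1}<\tau$, and Lemma 4(b) gives $S_{j^*}\le\tau+\varepsilon\le1-\varepsilon$. The second claim follows from the definition of $j^*$.

(c) By Lemma 4(a), all vehicles are admitted if $j(\tau-2\sigma,C)=j(\tau+2\sigma,C)$. If this fails, some $j<L$ has $S_j(C)\in[\tau-2\sigma,\tau+2\sigma)$. These intervals are disjoint for different thresholds and lie in $[1/2,1]$. By Lemma 4(c), the failure probability is at most $16\varepsilon^2\le\varepsilon$. ∎

### C. Drawing the Routes

**Algorithm 1: Truthful coverage-aware routing**

1. Solve (3) at every candidate rate, for $C$ and for every $C_{-i}$.
2. Draw $\tau$, and determine $j^*$ and the admitted vehicles. Take $X$ and $\Delta_i$ at rate $\gamma_{j^*}$.
3. For each admitted $i$ and each $r$ with $X_{ir}>0$, set the price $P_i(r)=C_i(r)+\Delta_i/|X_i|$.
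4. Independently for each admitted $i$, draw route $r$ with probability $X_{ir}$, and no route otherwise.
5. Let $\mathcal E$ be the event that the drawn prices, each rounded up to a multiple of $\varepsilon/(4M)$, total at most $1$. If $\mathcal E$ fails, recruit nobody.
6. Otherwise, recruit a vehicle $i$ that drew $r$ with probability $(1-\varepsilon)/\Pr[\mathcal E\mid i\text{ draws }r]$, and pay it $P_i(r)$. Unrecruited vehicles receive nothing.

**Lemma 6.** *For all reports and every $\tau$, Algorithm 1 is well defined and pays at most $1$. An admitted vehicle $i$ is recruited on route $r$ with probability exactly $(1-\varepsilon)X_{ir}$. If all vehicles are admitted, the expected gain is at least $(1-3\varepsilon)V$.*

*Proof.* Every price is at most $2\kappa$ by Lemma 1(b). By Lemmas 1(c) and 5(b), the drawn prices have expected total at most $1-\varepsilon$. The variance of this total is therefore at most $2\kappa$.

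Condition on the draw of one vehicle. For $\mathcal E$ to fail, the unrounded prices of the others must total more than $1-\varepsilon/4-2\kappa\ge1-\varepsilon/2$. By Chebyshev's inequality, this has probability at most $8\kappa/\varepsilon^2\le\varepsilon$. The probabilities in step 6 are thus at most one. The claims about the budget and the route probabilities follow from steps 5 and 6.

Suppose all vehicles are admitted. Let $m_g$ be the sum of $X_{ir}$ over all routes that cover $g$. The draw covers $g$ with probability $p_g\ge1-e^{-m_g}\ge\frac12\min\{1,m_g\}$. The conditional bound above and a union bound give

$$\Pr[\text{the draw covers }g\text{ and }\mathcal E\text{ fails}]\le\varepsilon\min\{1,m_g\}\le2\varepsilon p_g .$$

Step 6 keeps any given drawn route with probability at least $1-\varepsilon$. Hence $g$ is finally covered with probability at least $(1-\varepsilon)(1-2\varepsilon)p_g$. Summing with weights $v_g$ proves the last claim. ∎

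## VI. Incentive and Coverage Analysis

**Theorem 1.** *Let $\varepsilon=1/T$ for an even integer $T\ge1000$. For explicitly listed pools and arbitrary private route costs, Algorithm 1 is truthful in expectation, ex post individually rational and ex post budget feasible. It runs in time polynomial in the input size and $1/\varepsilon$. Under honest reports,*

$$\mathbb E[F]\ \ge\ (\beta-14\varepsilon)\,\mathrm{OPT}-\varepsilon^{-36}\,\bar v .$$

*Proof.* Budget feasibility is in Lemma 6. Individual rationality follows from $\Delta_i\ge0$.

For truthfulness, fix $\tau$ and the reports of all vehicles except $i$. If $i$ is not admitted, its utility is zero for every report. If it is admitted, the rate $\gamma$ is the same for all its reports by Lemma 5(a). Let $C_i$ be its true cost, and let $(x,z)$ be the solution produced by an arbitrary report. By Lemma 6, its expected utility is

$$(1-\varepsilon)\Big[\Psi_\gamma(z)-C_i\cdot X_i-\sum_{l\ne i}C_l\cdot X_l-W_\gamma(C_{-i})\Big].$$

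The last term does not depend on the report. The other terms form the objective of (3) with the true cost of $i$, which honest reporting maximizes.

The algorithm solves $(M+1)(L+1)$ quadratic programs, where $L=O(\varepsilon^{-10}\log M)$. The probabilities in step 6 are computed exactly by dynamic programming over the multiples of $\varepsilon/(4M)$ in $[0,1]$. The running time is therefore polynomial.

For coverage, fix $\tau$ and let $\gamma=\gamma_{j^*}$. Lemma 5(b) and (9) give $\gamma A\le1/\varepsilon$, so Lemma 3 yields

$$V\ge(\beta-5\varepsilon)\mathrm{OPT}-(1/\gamma-B).$$

If $j^*=L$, then $1/\gamma-B\le\bar v/\kappa$. Otherwise $\gamma(B+\varepsilon A)\ge1-3\varepsilon$, and (9) gives $\gamma A\ge1/2$. In that case

$$1/\gamma-B\le3\varepsilon/\gamma+\varepsilon A\le7\varepsilon A\le14\varepsilon V .$$

For every $\tau$, then, $(1+14\varepsilon)V\ge(\beta-5\varepsilon)\mathrm{OPT}-\bar v/\kappa$. Lemmas 5(c) and 6 give

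$$\mathbb E[F]\ge\frac{(1-\varepsilon)(1-3\varepsilon)}{1+14\varepsilon}\Big[(\beta-5\varepsilon)\mathrm{OPT}-\frac{\bar v}\kappa\Big]\ge(\beta-14\varepsilon)\mathrm{OPT}-\frac{\bar v}\kappa .\qquad∎$$

In particular, the ratio is at least $\beta-15\varepsilon$ whenever $\bar v\le\varepsilon^{37}\mathrm{OPT}$. The incentive and budget properties hold in markets of every size.

## VII. Optimality of the Guarantee

### A. No Efficient Truthful Mechanism Does Better

We use the following form of Feige's theorem [3, proof of Th. 5.3]. The input is an integer $k$ and a family of subsets of a set $U$, each of size $|U|/k$. For every $\xi>0$, it is NP-hard to distinguish *yes-instances*, in which $k$ of the sets cover $U$, from *no-instances*, in which no $k$ sets cover more than $(\alpha+\xi)|U|$ elements.

**Theorem 2.** *Let $\varepsilon,\theta>0$. Suppose a polynomial-time mechanism is truthful, individually rational and budget feasible, all in expectation, and has $\mathbb E[F]\ge(\beta+\varepsilon)\mathrm{OPT}$ whenever $\bar v\le\theta\,\mathrm{OPT}$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even for the squared-distance gain of [1] on a planar network, with a common pool of routes of equal deviation and only the cost per meter private.*

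*Proof.* Take an instance of Feige's problem with $\xi=\varepsilon/12$ and $U=\{1,\dots,|U|\}$. We may assume that $k$ exceeds any given constant, since bounded $k$ can be handled by enumeration.

*The network.* A straight street along the horizontal axis is the default route of all $M=k$ vehicles and is the only fixed route. Element $u$ is a square cell of side $4$ centered at $(4u,1)$. Its side road runs through $(4u-1,0)$, $(4u-1,1)$, $(4u+1,1)$ and $(4u+1,0)$. For each set in the family, the common pool contains the route that takes exactly the side roads of its elements.

All these routes have deviation $2|U|/k$. With any distance cap of at least $1$, a route has $\omega_c=1$ on the cells of its set and $\omega_c=0$ elsewhere. Thus $F$ is proportional to the number of covered elements, and each vehicle has a single cost for all routes in the pool.

*The costs.* We use a discrete version of the distribution in [4]. For an integer $m$ and $0\le l\le m$, let

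$$d_l=1-(1+1/m)^{-l},\qquad G_l=(1+1/m)^{l-m},$$

so that $d_lG_l=G_l-G_0$. Costs are independent. They equal $d_0$ with probability $p_0=G_0$, and $d_l$ with probability $p_l=G_l-G_{l-1}=G_l/(m+1)$ for $l\ge1$. Their mean is $\bar d=1-G_0-G_0m/(m+1)$. Set $R=k(\bar d+1/m)$.

*Truthfulness limits recruitment.* Fix a vehicle. Let $x_l$ and $u_l$ be its recruitment probability and expected utility at cost $d_l$, averaged over the other costs. Individual rationality gives $u_m\ge0$. Truthfulness gives $u_{l-1}\ge u_l+(d_l-d_{l-1})x_l$. The vehicle's expected payment is therefore

$$\sum_{l\ge0}p_l(d_lx_l+u_l)\ \ge\ \sum_{l\ge1}(d_lG_l-d_{l-1}G_{l-1})x_l\ =\ \sum_{l\ge1}p_lx_l\ \ge\ \Pr[\text{recruited}]-G_0 .$$

Let $n\le k$ be the number of recruited vehicles. The budget gives

$$\frac{\mathbb E[n]}k\le\frac Rk+G_0=1-\frac{m}{m+1}G_0+\frac1m\le\alpha+\frac\varepsilon4$$

for a sufficiently large constant $m$. By Jensen's inequality, $\mathbb E[1-e^{-n/k}]\le\beta+\varepsilon/4$.

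*A better mechanism recognizes yes-instances.* By Chebyshev's inequality, the costs total at most $R$ with probability at least $1-m^2/k$. In a yes-instance, the optimum then covers all of $U$, and $\bar v=\mathrm{OPT}/k\le\theta\,\mathrm{OPT}$. For large $k$, the fraction $f$ covered by the mechanism thus satisfies $\mathbb E[f]\ge\beta+3\varepsilon/4$.

The variable $f-(1-e^{-n/k})$ is at most $1$ and has mean at least $\varepsilon/2$. Hence it is at least $\varepsilon/4$ with probability at least $\varepsilon/4$. Extend the mechanism's sets greedily by $k-n$ more sets. In a yes-instance, each greedy step covers at least a $1/k$ fraction of what remains. On the event above, the uncovered fraction is then at most

$$\big(e^{-n/k}-\varepsilon/4\big)e^{-(k-n)/k}\le\frac1e-\frac\varepsilon{4e}<\frac1e-\xi .$$

Accept if the resulting sets cover more than $(\alpha+\xi)|U|$ elements. This test never accepts a no-instance and accepts a yes-instance with constant probability. By Markov's inequality, it still does so when stopped after polynomially many steps. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

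Say that a mechanism has *large-market ratio* $\rho$ if, for some $\theta>0$, it has $\mathbb E[F]\ge\rho\,\mathrm{OPT}$ whenever $\bar v\le\theta\,\mathrm{OPT}$. Theorems 1 and 2 give the threshold.

**Corollary 1.** *If $\mathrm{NP}\ne\mathrm{RP}$, the supremum of the large-market ratios of polynomial-time, truthful-in-expectation, individually rational and budget-feasible mechanisms is exactly $\beta$. It is the same whether the last two properties are required ex post or in expectation.*

### B. Each Requirement Alone Costs Less

For comparison, we record what earlier techniques give when one requirement is dropped. Part (a) is standard rounding [23]. Part (b) combines the price schedule of [4] with a logarithmic potential of the kind used in [8], [13].

**Proposition 1.** *Suppose the budget is imposed in expectation.*

*(a) With public costs, expected gain $\alpha\,\mathrm{OPT}$ is attainable in polynomial time.*

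*(b) With private costs and no time limit, for every $\varepsilon>0$ a truthful-in-expectation, individually rational mechanism has expected gain at least $(\alpha-\varepsilon)\mathrm{OPT}-\bar v$.*

*Proof.* (a) With $m_g$ as in Lemma 6, maximize $\sum_gv_g\min\{1,m_g\}$ over route probabilities of expected cost at most $R$. This is a linear program of value at least $\mathrm{OPT}$. Draw routes independently, pay their costs, and use $1-e^{-m}\ge\alpha\min\{1,m\}$.

(b) We may take $\varepsilon=1/T$ as in Section IV. Let $\rho_k=1-\lambda_{k-1}$, so that $\rho_{T+1}=0$ and $\rho_k-\rho_{k+1}=\varepsilon(1-\rho_k)$. Choose $T$ lotteries over assignments, with expected gains $f_k$ and expected reported costs $b_k$, to maximize

$$R\ln(\Phi+\bar v)-\varepsilon\sum_kb_k,\qquad \Phi=\varepsilon\sum_k\rho_kf_k .$$

Run one of them uniformly at random. Make VCG payments, distributed as in step 3 of Algorithm 1. Truthfulness and individual rationality follow as before.

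Deleting vehicle $i$ lowers $\Phi$ by some $\Phi_i\le\bar v$, and submodularity gives $\sum_i\Phi_i\le\Phi$. If $\Phi=0$, all payments vanish. Otherwise the expected payment to $i$ is at most

$$R\ln\frac{\Phi+\bar v}{\Phi+\bar v-\Phi_i}\le\frac{R\,\Phi_i}\Phi ,$$

so the budget holds.

Let $\gamma=R/(\Phi+\bar v)$, and let $H_k$ be the maximum of $\gamma\rho_kF$ minus cost over all assignments. Then $H_{T+1}=0$. By first-order optimality, lottery $k$ attains $H_k$, so $H_k-H_{k+1}\le\gamma(\rho_k-\rho_{k+1})f_k$. Summing gives

$$\gamma\rho_1\mathrm{OPT}-R\le H_1\le\gamma\Big(\varepsilon\sum_kf_k-\Phi\Big).$$

The expected gain $\varepsilon\sum_kf_k$ is therefore at least $\rho_1\mathrm{OPT}-\bar v$, and $\rho_1\ge\alpha-\varepsilon$. ∎

## VIII. Discussion

*Deviation targets and the budgeted optimum.* Use the network of Theorem 2 with $M$ side roads, and give all $M$ vehicles detour limit $2$, so that each can take one side road. Let two vehicles have cost $1$ per meter and the rest cost $2$. The default routes coincide, so the diversity weights of [1] are equal, and its active-set rule selects only the two cheaper vehicles at every budget. Its recommendation improves at most two cells, whereas the budget $4M$ can pay for all $M$. Fixing deviations before considering coverage can thus lose an unbounded factor.

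*Market size.* We have not optimized the exponent $36$. Theorem 1 identifies a limiting ratio and gives no useful coverage bound for fleets as small as those simulated in [1]. The large-market condition also requires each route to have a local effect, for example because the distance cap is small or fixed routes are already spread over the city.

*Modeling assumptions.* The optimum ranges over the listed pools rather than over all paths of the network. As in [1], the ratio concerns the gain over the fixed routes, not the improvement over all vehicles driving shortest routes. Truthfulness is for risk-neutral vehicles that are bound by their assignments. Theorem 2 uses pools that grow with the instance, so it does not apply to fixed trips or to pools of bounded size.

## IX. Conclusion

For explicitly listed routes in large markets, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the coverage threshold of polynomial-time, truthful-in-expectation, budget-feasible routing is $1-e^{-(1-1/e)}$. In the hardest instances, private costs limit the platform to a $1-1/e$ fraction of the vehicles it could otherwise afford, and computational hardness limits how well it can route them. A concave program with VCG payments shows that no large-market instance forces a greater loss, even when every route has its own private cost. It remains open whether the same threshold holds for universally truthful mechanisms and how it depends on a bound on the pool size.
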